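# A High-Dimensional Classification of Axiomatic Attribution Methods: Integrated Gradients with a Noise Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

The axioms proposed for Integrated Gradients (IG) do not single it out. Even with non-decreasing positivity and affine scale invariance, they admit the Shapley value and an infinite-dimensional family of other path ensembles. We determine what all these methods compute when the number of features $n$ is large and the model is in generic position relative to the feature axes. 1) Each method has a *noise schedule*, a probability measure on a half-disc. On any randomly rotated model with Lipschitz gradient, the method agrees with IG run under Gaussian noise that follows this schedule. When the features move by comparable amounts, the error has the optimal order $n^{-1/2}$. IG is the diameter of the half-disc, and the Shapley value is the semicircle. 2) The result applies in a random basis, and in the original features to fully connected networks trained on data of low-dimensional span. 3) The schedule is a complete asymptotic invariant. 4) For anonymous methods we prove a version that needs no smoothness. It gives an asymptotic formula for the Shapley values of any Lipschitz network in a random basis.

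## 1 Introduction

An attribution method explains a prediction by dividing it among the input features. Two widely used methods, IG (Sundararajan et al., 2017) and the Shapley value (Lundberg and Lee, 2017; Sundararajan and Najmi, 2020), are justified by axioms. A third, SmoothGrad (Smilkov et al., 2017), averages gradients over Gaussian noise and was proposed on empirical grounds.

Lundstrom et al. (2022) showed that the original uniqueness argument for IG relies on a cost-sharing theorem whose hypotheses fail for neural networks. They repaired it with a new axiom, non-decreasing positivity (NDP). The repaired theorem describes the permitted methods as ensembles of monotone paths, that is, as distributions on curves in $\mathbb R^n$. It does not say how the explanation of a network depends on which ensemble is chosen.

**Contributions.** We answer this question in high dimension, for models in generic position. Only two statistics of the paths matter: how far they have progressed, and how far they are from the straight line. Every method satisfying the axioms is, up to a vanishing error, a combination of IG and SmoothGrad. For example, with $\Delta=x-x'$ and $\zeta\sim N(0,I/n)$, the Shapley value of feature $i$ is approximately
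$$
\Delta_i\int_0^1\mathbb E\,\partial_iF\Big(x'+t\Delta+\sqrt{t(1-t)}\,|\Delta|\,\zeta\Big)\,dt+c\,\Delta_i^2 ,
$$
where completeness determines $c$.

Theorem 1 proves this classification using only axioms listed by Lundstrom et al. (2022), with no restriction on depth or width. Theorem 2 shows that the rate is optimal and that different schedules give different explanations. Theorem 3 and Corollary 2 treat models with no bound on second derivatives, including ReLU networks.

## 2 Background

### 2.1 Attribution Methods and Their Axioms

A baseline attribution method assigns a vector $A(x,x',F)\in\mathbb R^n$ to an input $x\in\mathbb R^n$, a baseline $x'\in\mathbb R^n$ and a model $F\in C^1(\mathbb R^n)$. Implementation invariance is built into this definition.

**Definition 1 (Admissible Method).** $A$ is *admissible* if it satisfies the following axioms.

1. *Completeness:* $\sum_iA_i(x,x',F)=F(x)-F(x')$.
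2. *Linearity:* $A$ is linear in $F$.
3. *Sensitivity(b):* $A_i=0$ when $\partial_iF\equiv0$.
4. *Symmetry preserving:* $A_i=A_j$ when $F$ is symmetric in features $i,j$, and $x_i=x_j$, $x_i'=x_j'$.
5. *Affine scale invariance (ASI):* $A(Tx,Tx',F\circ T^{-1})=A(x,x',F)$ for every invertible affine change $T$ of one coordinate.
6. *NDP:* $A\ge0$ when $F$ is non-decreasing along every monotone path from $x'$ to $x$.

IG is admissible. So is the baseline Shapley value $\mathrm{Sh}$, which averages the $n!$ paths that move one feature at a time.

We write $|\cdot|$ for the Euclidean norm, $\odot$ for the coordinatewise product, and $C$ for absolute constants that may change between occurrences. We assume $n\ge6$ and $x_i\ne x_i'$ for all $i$, and put
$$
\Delta=x-x',\qquad p_i=\Delta_i^2/|\Delta|^2,\qquad \delta=\max_i|\Delta_i|/|\Delta| .
$$
Always $\delta\ge n^{-1/2}$. The two have the same order when the features move by comparable amounts.

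### 2.2 How Far Is IG from Unique?

Friedman (2004) proved the path representation for cost sharing, and Lundstrom et al. (2022) transferred it to attributions. Later results isolate IG by adding a hypothesis, such as the use of a single path, proportionality, or symmetric monotonicity (Lundstrom and Razaviyayn, 2023). They do not describe what the other admissible methods compute.

For smooth games with many small players, the Shapley value converges to the straight-line formula (Aumann and Shapley, 1974). This is a law of large numbers, in which each player has an effect of order $1/n$. A dense layer has weights of both signs and of order $n^{-1/2}$, so its fluctuations do not vanish. Our results are a central limit counterpart of that theory, for all admissible methods.

### 2.3 Noise and Gaussian Approximations

Normal approximations to Shapley values go back to Owen (1972). Ancona et al. (2019) propagate such an approximation through a network by moment matching and evaluate it empirically. Murphy and Shrestha (2026) define an attribution method along a path of Gaussian distributions. These works construct particular methods, whereas we derive the Gaussian form from the axioms.

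The principle that a high-dimensional distribution looks like a Gaussian mixture from a random direction is due to Sudakov (1978) and Diaconis and Freedman (1984). It does not apply directly here. The model may depend on all $n$ directions, and each attribution is an integral against a different measure.

## 3 The Noise Schedule of an Admissible Method

The first lemma is the part of the path representation that we need, together with a consequence of symmetry.

**Lemma 1.** For admissible $A$ there are unique probability measures $\mu_1,\dots,\mu_n$ on $[0,1]^n$, independent of $x,x',F$, such that
$$
A_i(x,x',F)=\Delta_i\,\mathbb E_i\,\partial_iF(x'+\Delta\odot z),\tag{1}
$$
where $\mathbb E_i$ integrates $z$ against $\mu_i$. For every $G\in C^1$,
$$
\textstyle\sum_i\mathbb E_i\,\partial_iG(z)=G(\mathbf 1)-G(\mathbf 0).\tag{2}
$$
For $i\ne j$, one can couple $z\sim\mu_i$ and $z'\sim\mu_j$ so that $z_j'=z_i$ and $z_l'=z_l$ for $l\notin\{i,j\}$.

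Let $m(z)=\frac1n\sum_jz_j$ and $s(z)^2=\frac1n\sum_j(z_j-m)^2$.

**Definition 2 (Noise Schedule).** The *noise schedule* $\rho_A$ is the law of $(m,s)$ under $\frac1n\sum_i\mu_i$.

The schedule lives on the half-disc $D=\{(t,s):s\ge0,\ s^2\le t(1-t)\}$. Its first marginal is uniform on $[0,1]$, by (2) applied to functions of $m$.

For IG, $s=0$. For the Shapley value, all coordinates but one lie in $\{0,1\}$, so $s$ is within $n^{-1/2}$ of $\sqrt{m(1-m)}$. More generally, averaging a monotone path $\gamma$ in the cube over all permutations of its coordinates gives an admissible method whose schedule is carried by the curve $(m(\gamma),s(\gamma))$.

**Definition 3 (Scheduled IG).** Let $\rho$ be a probability measure on $D$. With independent $(t,s)\sim\rho$ and $\zeta\sim N(0,I/n)$, put
$$
g^\rho=\mathbb E\,\nabla F(x'+t\Delta+s|\Delta|\zeta),
$$
$$
\mathrm{IG}^\rho_i(x,x',F)=\Delta_ig^\rho_i+p_i\big(F(x)-F(x')-\langle\Delta,g^\rho\rangle\big).
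$$

The second term restores completeness, as in the discrete gradient of Gonzalez (1996). When $t$ is uniform and $s=0$, this is IG. In general $\mathrm{IG}^\rho$ need not be exactly admissible.

The axioms do not mention randomness. The next lemma shows that they nevertheless force the deviation from the straight line to be small in every fixed direction.

**Lemma 2.** Let $A$ be admissible and $\eta=\Delta\odot(z-m\mathbf 1)/|\Delta|$. For every $i$ and every $a\in\mathbb R^n$,
$$
\big(\mathbb E_i\langle a,\eta\rangle^4\big)^{1/4}\le3\delta|a|,\qquad \mathbb E_i\big||\eta|-s\big|\le6\delta .
$$

Under $\mu_i$, feature $i$ is the one being moved, so it need not resemble the others. NDP implies that it still obeys Chebyshev's inequality.

**Lemma 3.** Let $A$ be admissible, let $c(z)$ be any real Borel function, and put $\sigma^2=\sum_jp_j(z_j-c)^2$. For every $\lambda>0$,
$$
\textstyle\sum_ip_i\,\mu_i\{|z_i-c|>\lambda\sigma\}\le2\lambda^{-2}.
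$$

## 4 Classifying Admissible Methods

We now define generic position. Let $V$ be a subspace of dimension $k\le n/2$ containing $\Delta$. Let $R$ be a uniformly random rotation that fixes $V$ pointwise, and put
$$
F_R(y)=F\big(x'+R(y-x')\big).
$$
The model is unchanged on $x'+V$, and in particular on the line from baseline to input.

**Theorem 1 (Classification Theorem).** Let $A$ be admissible and let $\nabla F$ be $\beta$-Lipschitz. Then
$$
\mathbb E_R\big\|A(x,x',F_R)-\mathrm{IG}^{\rho_A}(x,x',F_R)\big\|_1\le C\sqrt k\,\delta\,\beta|\Delta|^2 .
$$

Admissible methods can differ from one another by a constant multiple of $\beta|\Delta|^2$, as the proof of Theorem 2 shows. On this scale, the total error over all features is $O(\sqrt{k/n})$ when $\delta=O(n^{-1/2})$. Replacing the Shapley schedule by the exact semicircle changes only $C$.

Here is the idea of the proof. By Lemma 2, each averaged gradient in (1) varies slowly with $R$, so it concentrates. What remains is a spherical average of $\nabla F$ and a radial term. The spherical average is close to the Gaussian one. By Lemma 3, the radial term is nearly proportional to $p_i$, and completeness identifies its coefficient.

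**Corollary 1.** Let $A$ be admissible.

(a) *Random basis.* Let $\nabla F$ be $\beta$-Lipschitz, and take as features the coordinates in a uniformly random orthonormal basis. Then
$$
\mathbb E\|A-\mathrm{IG}^{\rho_A}\|_1\le C\beta|\Delta|^2\sqrt{\log n/n}.
$$

(b) *Trained networks.* Let $F(y)=f(My;\vartheta)$ be a network whose gradient has a finite Lipschitz constant $\beta(F)$. Initialize $M$ with i.i.d. centered Gaussian entries, independently of all other randomness. Train by gradient descent or stochastic gradient descent for any number of steps, on a loss determined by the outputs at the training inputs. If these inputs, $x$ and $x'$ span a space of dimension $k\le n/2$, then in the original features
$$
\mathbb E\big[\|A-\mathrm{IG}^{\rho_A}\|_1/\beta(F)\big]\le C\sqrt k\,\delta\,|\Delta|^2 .
$$

Here and below $0/0=0$. Both bounds can be averaged over a distribution of baselines. They then identify the Shapley value with random baselines as a noisy form of Expected Gradients (Erion et al., 2021), and they specify the noise level.

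### 4.1 Sharpness

In this subsection $x'=0$, $x=n^{-1/2}\mathbf 1$ and $k=1$. Define
$$
\operatorname{dist}(A,B)=\sup\big\{\mathbb E_R\|A(x,x',F_R)-B(x,x',F_R)\|_1:\ \nabla F\text{ is 1-Lipschitz}\big\}.
$$

**Theorem 2.** (a) Let $A_n,B_n$ be admissible methods on $n$ features. Then $\operatorname{dist}(A_n,B_n)\to0$ if and only if $\rho_{A_n}-\rho_{B_n}\to0$ weakly.

(b) There is $c>0$ such that $\operatorname{dist}(\mathrm{Sh},\mathrm{IG}^\rho)\ge cn^{-1/2}$ for every odd $n$ and every $\rho$.

The rotation cannot be omitted from Theorem 1. For even $n$, the model
$$
F(y)=\sum_j(-1)^j\frac{\sin(2\pi\sqrt n\,y_j)}{4\pi^2n}
$$
has $\beta=1$, and every admissible method returns $0$. For the semicircle schedule, however,
$$
\|\mathrm{IG}^\rho\|_1=\frac1{2\pi}\int_0^1\cos(2\pi t)\,e^{-2\pi^2t(1-t)}\,dt>0 .
$$

## 5 Models Without Smoothness

The constant $\beta$ diverges as a smooth activation approaches ReLU. We now give a bound that depends only on the Lipschitz constant of $F$. For this we also assume *anonymity*: permuting the features of $x,x',F$ permutes the attributions. IG and the Shapley value are anonymous.

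Take $V=\mathbb R\Delta$. Let $b(t,r)$ be the average of the component of $\nabla F$ orthogonal to $\Delta$ over the ball
$$
\{x'+t\Delta+\xi:\ \xi\perp\Delta,\ |\xi|\le r|\Delta|\}.
$$
For $r=0$ we take the value at the center. Put
$$
t=\sum_jp_jz_j,\qquad r^2=\sum_jp_j(z_j-t)^2,\qquad b_A=\sum_ip_i\,\mathbb E_i\,b(t,r).\tag{3}
$$
The law of $(t,r)$ in (3) is the $p$-weighted schedule of $A$. Its first marginal is uniform by (2), and it equals $\rho_A$ when all $|\Delta_i|$ are equal. Finally, let $\bar F=\mathbb E_RF_R$. This model depends only on position along the line and distance from it.

**Theorem 3 (Extension to Lipschitz Models).** Let $A$ be admissible and anonymous, and let $F\in C^1$ be $L$-Lipschitz. Suppose $e^{-K}\le p_i\le K/n$ for all $i$, where $K\le n/100$. Then
$$
\mathbb E_R\big\|A(x,x',F_R)-A(x,x',\bar F)-\Delta\odot R^{\mathsf T}b_A\big\|_1\le CK^2n^{-1/2}L|\Delta| .
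$$
The same holds for continuous piecewise linear $F$ with finitely many pieces that are differentiable almost everywhere on the segment from $x'$ to $x$. In that case $A$ is defined by (1), and $A(x,x',\bar F)$ means $\mathbb E_RA(x,x',F_R)$.

If all $|\Delta_i|$ are equal, symmetry gives $A_i(x,x',\bar F)=(F(x)-F(x'))/n$, so the schedule again determines the attributions. For the Shapley value we can evaluate this term for unequal $|\Delta_i|$ as well.

**Corollary 2.** For any $L$-Lipschitz $F$, define
$$
g=\frac{F(x)-F(x')}{|\Delta|^2}\,\Delta+\int_0^1b\big(t,\sqrt{t(1-t)}\big)\,dt .
$$
There is a universal sequence $\epsilon_n\to0$ with the following property. With probability at least $1-\epsilon_n$, the Shapley values in a uniformly random orthonormal basis $q_1,\dots,q_n$ satisfy
$$
\sum_i\big|\mathrm{Sh}_i-\langle q_i,\Delta\rangle\langle q_i,g\rangle\big|\le\epsilon_nL|\Delta| .
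$$

The vector $g$ does not depend on the basis. It averages the gradient over the cross-sections of the ball that has $x'$ and $x$ as antipodes. Estimating it from $N$ sampled gradients adds at most $L|\Delta|/\sqrt N$ to the error in expectation, in any dimension.

## 6 Summary

For smooth high-dimensional models in generic position, the IG axioms determine attributions up to a noise schedule, and no further. IG is the noise-free choice, and the Shapley value is the choice with the most noise. For anonymous methods, a version with averages over balls holds for Lipschitz models.

The method is fixed before the rotation is drawn. Convolutional networks in pixel coordinates are not covered. For unequal $|\Delta_i|$ and non-smooth models, we have evaluated the term $A(x,x',\bar F)$ only for the Shapley value.

# Appendix

By ASI we may translate and rescale. From Appendix B on we take $x'=0$ and $|\Delta|=1$, except in the proof of Corollary 1(b), and we omit $x,x'$ from the notation.

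## A Proof of Lemma 1

Put $a(G)=A(\mathbf 1,\mathbf 0,G)$. By ASI, $A(x,x',F)=a\big(F(x'+\Delta\odot\cdot)\big)$.

Suppose $\partial_iG\ge0$ on the cube. As in Lundstrom et al. (2022, Lemma 4), adding a large multiple of $\sum_{j\ne i}z_j$ makes $G$ non-decreasing without changing $a_i(G)$. So $a_i(G)\ge0$ by NDP. Also $a_i(z_i)=1$, by completeness and sensitivity(b). Hence $a_i(G)$ lies between the minimum and maximum of $\partial_iG$ on the cube. The Riesz representation theorem gives (1), and completeness gives (2).

For a polynomial $H$, the model $H(z_i,z_{-ij})+H(z_j,z_{-ij})$ is symmetric in $i,j$. Therefore
$$
\mathbb E_i\,\partial_1H(z_i,z_{-ij})=\mathbb E_j\,\partial_1H(z_j,z_{-ij}).
$$
So $(z_i,z_{-ij})$ under $\mu_i$ has the same law as $(z_j,z_{-ij})$ under $\mu_j$. Gluing the two measures along this marginal gives the coupling. ∎

## B Proof of Lemma 2

**Level sets are uniformly distributed.** Fix $\phi\in C^1(\mathbb R)$. For a nonempty set $S$ and $i\notin S$, put $f(S)=\mathbb E_i\prod_{l\in S}\phi(z_l)$. By the coupling, this does not depend on the choice of $i\notin S$.

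The model $G_{i,S}=z_i\prod_{l\in S}\phi(z_l)$ gives feature $i$ the attribution $f(S)$. By sensitivity(b), symmetry and completeness, it gives each member of $S$ the attribution $(c-f(S))/|S|$, where $c=\phi(1)^{|S|}$.

Take $j\in S$ and $S'=(S\setminus\{j\})\cup\{i\}$. The model $G_{i,S}+G_{j,S'}$ is symmetric in $i,j$, so
$$
f(S)+\frac{c-f(S')}{|S|}=\frac{c-f(S)}{|S|}+f(S').
$$
Thus $f(S)=f(S')$, and $f(S)$ depends only on $|S|$. Let $\phi$ tend boundedly and pointwise to the indicator of $(\tau,\infty)$. Inclusion–exclusion shows that, under $\mu_i$, the set $S_\tau=\{j\ne i:z_j>\tau\}$ is uniform given its size.

Let $h_\tau=|S_\tau|/(n-1)$. For a vector $w=(w_j)_{j\ne i}$ with zero sum, put $w(S)=\sum_{j\in S}w_j$. Then
$$
\mathbb E_i[w(S_\tau)^2\mid h_\tau]\le2h_\tau(1-h_\tau)|w|^2,\qquad \mathbb E_i\,w(S_\tau)^4\le4|w|^4.\tag{4}
$$
The first bound follows from the variance formula for sampling without replacement. For the second, the expectation of a convex function of the sum is no larger than under sampling with replacement (Hoeffding, 1963, Theorem 4). With replacement, the fourth moment is at most $\sum w_j^4+3|w|^4$.

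If $v\in\mathbb R^n$ has zero sum, put $w_j=v_j+v_i/(n-1)$ for $j\ne i$. Then $w$ has zero sum, $|w|\le|v|$, and for every $\phi\in C^1$,
$$
\sum_jv_j\phi(z_j)=v_i\Big(\phi(z_i)-\frac1{n-1}\sum_{j\ne i}\phi(z_j)\Big)+\int_0^1\phi'(\tau)\,w(S_\tau)\,d\tau.\tag{5}
$$

**First inequality.** Let $v$ be $a\odot\Delta$ minus its mean. Then $\langle a,\eta\rangle=\langle v,z\rangle$ and $|v|\le\delta|a|$. Use (5) with $\phi(\tau)=\tau$, followed by (4) and Minkowski's inequality. The $L^4$ norm is at most $(1+\sqrt2)|v|$.

**Second inequality.** Take $v_j=p_j-1/n$, so that $|v|\le\delta$ and $|v_i|\le\max(p_i,1/n)\le\delta^2$. If $s=0$ then $\eta=0$. Otherwise
$$
|\eta|-s=\frac{\sum_jv_j(z_j-m)^2}{|\eta|+s}.
$$
Apply the pointwise identity (5) with $\phi(\tau)=(\tau-m)^2$, and bound its three terms after dividing by $|\eta|+s$.

- Since $|\eta|\ge\sqrt{p_i}\,|z_i-m|$ and $s\ge n^{-1/2}|z_i-m|$, the term $v_i\phi(z_i)$ contributes at most $\delta$.
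- The average over $j\ne i$ contributes at most $2s\delta^2\le\delta$.
- Chebyshev's inequality gives $(\tau-m)^2h_\tau(1-h_\tau)\le2s^2$. So the integral contributes at most
$$
2\sqrt2\int_0^1\frac{|w(S_\tau)|}{\sqrt{h_\tau(1-h_\tau)}}\,d\tau ,
$$
whose expectation is at most $4\delta$ by (4). ∎

## C Proof of Lemma 3

We may assume $\alpha:=\lambda^{-2}<1$. Define
$$
T(z)=\max\{\langle w,z\rangle:\ 0\le w_j\le p_j,\ \textstyle\sum_jw_j=\alpha\}.
$$
This function is Lipschitz and non-decreasing, and $T(z+\mathbf 1)=T(z)+\alpha$. On the open set
$$
U_i=\Big\{z:\sum_{j:\,z_j\ge z_i}p_j<\alpha\Big\},
$$
every maximizer has $w_i=p_i$, so $\partial_iT=p_i$ there.

Apply (2) to mollifications of $T$. Their partial derivatives are non-negative, so Fatou's lemma gives $\sum_ip_i\mu_i(U_i)\le\alpha$. If $z_i-c>\lambda\sigma$, then $z\in U_i$ by Chebyshev's inequality. Replacing the maximum by a minimum handles $z_i-c<-\lambda\sigma$. ∎

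## D Proof of Theorem 1

Let $P$ be the orthogonal projection onto $V$, let $d=n-k$, and let $\theta$ be uniform on the unit sphere of $V^\perp$. Put
$$
Y=\Delta\odot z=m\Delta+\eta,\qquad \xi=(I-P)\eta,\qquad r=|\xi|.
$$
Lemma 2 gives
$$
(\mathbb E_i|P\eta|^4)^{1/4}\le3\sqrt k\,\delta,\qquad \mathbb E_i|r-s|\le9\sqrt k\,\delta.\tag{6}
$$
In the coupling of Lemma 1, $|Y-Y'|\le2\delta$ and $|m-m'|\le1/n$. We will also use $\sum_i|\Delta_i|\le\sqrt n$ and $\sum_i|\Delta_i||Pe_i|\le\sqrt k$.

Define
$$
G_i(R)=\mathbb E_i\nabla F(RY),\qquad \bar G_i=\mathbb E_RG_i,\qquad f_i(R)=\langle Re_i,G_i(R)-\bar G_i\rangle.
$$
By (1),
$$
A_i(F_R)=\Delta_i(f_i-\mathbb E_Rf_i)+\Delta_i\langle Re_i,\bar G_i\rangle+\Delta_i\,\mathbb E_Rf_i.\tag{7}
$$
We treat the three terms in turn.

**Step 1: fluctuations.** The Poincaré inequality on $SO(d)$ with the Hilbert–Schmidt metric states that $\operatorname{Var}f\le(C/d)\,\mathbb E|\nabla f|^2$ for Lipschitz $f$ (see Meckes, 2019, Chapter 5). By Lemma 2,
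$$
|G_i(R)-G_i(R')|\le\beta\,\mathbb E_i|(R-R')\eta|\le3\beta\delta\,\|R-R'\|_{HS}.
$$
The differential of $G_i$ has rank at most $n$, so its squared Hilbert–Schmidt norm is at most $9n\beta^2\delta^2$. Applying the Poincaré inequality to each coordinate gives $\mathbb E_R|G_i-\bar G_i|^2\le C\beta^2\delta^2$.

Now $|\nabla f_i|\le|G_i-\bar G_i|+3\beta\delta$, so a second application gives $\operatorname{Var}f_i\le C\beta^2\delta^2/n$. The first term of (7) therefore has expected $\ell_1$ norm at most $C\beta\delta$.

**Step 2: the spherical average.** Let $\gamma$ be the vector $g^{\rho_A}$ for $F$. The corresponding vector for $F_R$ is $R^{\mathsf T}\gamma$. Put $\bar G=\frac1n\sum_i\bar G_i$.

For fixed $z$, the point $RY$ has the law of $m\Delta+P\eta+r\theta$. Couple $\theta$ with $\zeta$ by normalizing $(I-P)\zeta$, so that $\mathbb E|\theta-\zeta|\le C\sqrt{k/n}$. With (6), this gives $|\bar G-\gamma|\le C\beta\sqrt k\,\delta$. By Cauchy–Schwarz,
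$$
\sum_i|\Delta_i|\,|\langle Re_i,\bar G-\gamma\rangle|\le C\beta\sqrt k\,\delta .
$$
The coupling gives $|\bar G_i-\bar G|\le2\beta\delta$. For a fixed vector $v$ we have $\mathbb E_R|\langle Re_i,v\rangle|\le(|Pe_i|+d^{-1/2})|v|$. Hence
$$
\sum_i|\Delta_i|\,\mathbb E_R|\langle Re_i,\bar G_i-\bar G\rangle|\le C\beta\sqrt k\,\delta .
$$
So the second term of (7) is within $C\beta\sqrt k\,\delta$ of $\Delta\odot R^{\mathsf T}\gamma$ in expected $\ell_1$ norm.

**Step 3: the radial term.** Put
$$
\psi(Y)=r^{-1}\,\mathbb E_\theta\langle\theta,\nabla F(PY+r\theta)\rangle,
$$
with $\psi=0$ when $r=0$. We have $\mathbb E_RR=P$ and, for $r>0$, $\mathbb E[R(I-P)e_i\mid R\xi]=\xi_iR\xi/r^2$. Therefore
$$
\Delta_i\,\mathbb E_Rf_i=\Delta_i\,\mathbb E_i[\xi_i\psi]=p_ic_i-\Delta_i\,\mathbb E_i[\langle Pe_i,\eta\rangle\psi],\qquad c_i:=\mathbb E_i[(z_i-m)\psi].
$$
Since $\mathbb E\theta=0$, we have $|\psi|\le\beta$. By Lemma 2, the terms containing $Pe_i$ have $\ell_1$ norm at most $3\beta\sqrt k\,\delta$.

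It remains to compare the $c_i$. The function $r\psi$ is $\beta$-Lipschitz in $Y$. So $|Y-Y'|\le2\delta$ implies
$$
|\psi(Y)-\psi(Y')|\le2\beta\min(1,2\delta/r)\le\frac{6\beta\delta}{r+\delta}.
$$
Couple $\mu_i$ with $\mu_1$, and use $|\eta|\le r+|P\eta|$. This gives
$$
|c_i-c_1|\le\frac\beta n+6\beta\delta\,\mathbb E_i\frac{|z_i-m|}{r+\delta}
\le\frac\beta n+6\beta\,\mathbb E_i\Big[\frac{|z_i-m|}{|\eta|}\,(\delta+|P\eta|)\Big].
$$
Draw $i$ from $p$ and then $z$ from $\mu_i$. By Lemma 3 with $c=m$, the ratio $|z_i-m|/|\eta|$ has $L^{4/3}$ norm at most $C$. Hölder's inequality and (6) yield $\sum_ip_i|c_i-c_1|\le C\beta\sqrt k\,\delta$.

**Conclusion.** The vector $E=A(F_R)-\Delta\odot R^{\mathsf T}\gamma-c_1p$ satisfies $\mathbb E_R\|E\|_1\le C\beta\sqrt k\,\delta$. By completeness,
$$
A(F_R)-\mathrm{IG}^{\rho_A}(F_R)=E-p\textstyle\sum_iE_i ,
$$
and this has $\ell_1$ norm at most $2\|E\|_1$. ∎

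## E Proof of Corollary 1

(a) In the basis given by a uniform orthogonal matrix $Q$, the model is $F\circ Q$ and the input is $Q^{\mathsf T}\Delta$. Replace $Q$ by $QR$, where, given $Q$, the rotation $R$ is uniform among those fixing $Q^{\mathsf T}\Delta$. This changes neither the input nor the law of $Q$. Apply Theorem 1 conditionally on $Q$, with $k=1$. A uniform unit vector satisfies $\mathbb E\delta\le C\sqrt{\log n/n}$.

(b) We use the rotation equivariance of gradient training (cf. Ng, 2004). Let $V$ be the span in the statement. Since $x'\in V$, we have $F_R=F\circ R$.

Replacing $M$ by $MR$ changes no activation on a training input. The gradient of the loss in $M$ is a sum of matrices $vy^{\mathsf T}$ with $y\in V$, and $vy^{\mathsf T}R=vy^{\mathsf T}$. By induction, training from $(M_0R,\vartheta_0)$ produces $(M_tR,\vartheta_t)$ at each step $t$.

Since $M_0R$ has the law of $M_0$, the trained models $F_R$ and $F$ have the same law. Also $\beta(F_R)=\beta(F)$. Apply Theorem 1 conditionally on $F$. ∎

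## F Proof of Theorem 2

(a) By Theorem 1 we may replace each method by its scheduled IG. For any coupling of two schedules $\rho,\rho'$, we have $|g^\rho-g^{\rho'}|\le\mathbb E(|t-t'|+|s-s'|)$. Since $D$ is compact, weak convergence of $\rho_{A_n}-\rho_{B_n}$ to zero implies that their Wasserstein distance tends to zero. This proves one direction.

Conversely, fix $h\in C_c^\infty(\mathbb R^2)$ and a unit vector $w\perp\Delta$, and let
$$
F(y)=\langle w,y\rangle\,h\big(\langle\Delta,y\rangle,|y|^2\big).
$$
Its Hessian is bounded independently of $n$. The quantities $\langle w,\zeta\rangle$, $\langle\Delta,\zeta\rangle$ and $|\zeta|^2-1$ are $O(n^{-1/2})$ in $L^1$. So, uniformly in $\rho$,
$$
g^\rho=w\int h(t,t^2+s^2)\,d\rho+O_h(n^{-1/2}).
$$
The vector $\Delta\odot R^{\mathsf T}w$ has zero sum, and its expected $\ell_1$ norm tends to $\sqrt{2/\pi}$. Hence
$$
\mathbb E_R\|A_n(F_R)-B_n(F_R)\|_1=\sqrt{2/\pi}\,\Big|\int h(t,t^2+s^2)\,d(\rho_{A_n}-\rho_{B_n})\Big|+o(1).
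$$
The map $(t,s)\mapsto(t,t^2+s^2)$ is injective on $D$, so these test functions are dense in $C(D)$.

(b) Let $H$ be symmetric with $H\Delta=0$, with trace zero, and with eigenvalues $\pm1$ on $\Delta^\perp$. Take
$$
F(y)=\langle\Delta,y\rangle\,\langle y,Hy\rangle\,\chi(|y|^2),
$$
where $\chi\in C_c^\infty$ is fixed and equals $1$ on $[0,2]$. The Hessian of $F$ is bounded by $C$. The model is even in the directions orthogonal to $\Delta$ and vanishes on the line. So $g^\rho$ is parallel to $\Delta$, and $\mathrm{IG}^\rho(F_R)=0$ for every $\rho$. In particular $\mathrm{IG}(F_R)=0$.

With $H'=R^{\mathsf T}HR$, the model on the cube is $n^{-2}\sum_{j,l,l'}H'_{ll'}z_jz_lz_{l'}$. Among cubic monomials, Sh and IG differ only on $z_i^2z_j$ with $i\ne j$. They divide it as $(\frac12,\frac12)$ and $(\frac23,\frac13)$ respectively. Its coefficient is $n^{-2}(H'_{ii}+2H'_{ij})$, so
$$
\mathrm{Sh}_i(F_R)=\frac1{6n^2}\sum_{j\ne i}(H'_{jj}-H'_{ii})=-\frac{H'_{ii}}{6n}.
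$$
Finally, $H'_{ii}$ has the law of $(1-\frac1n)(2B-1)$ with $B\sim\mathrm{Beta}(\frac{n-1}4,\frac{n-1}4)$. So $\mathbb E|H'_{ii}|$ has order $n^{-1/2}$. ∎

## G Proof of Theorem 3

Without smoothness, Step 1 of Appendix D is unavailable. We replace it with three lemmas. The first is a variance form of the Brascamp–Lieb inequality on the rotation group, and its proof follows Carlen et al. (2004) and Barthe et al. (2011, Proposition 9).

**Lemma 4.** Let $\nu$ be a probability measure, and let $v_z\in\mathbb R^N$ be unit or zero vectors with $\int v_zv_z^{\mathsf T}d\nu\preceq\lambda I$. Let $f_z(S)$ be bounded, jointly measurable, and dependent on $S\in SO(N)$ only through $Sv_z$. Then, for uniform $S$,
$$
\operatorname{Var}\int f_z\,d\nu\le2\lambda\int\operatorname{Var}f_z\,d\nu .
$$

*Proof.* The Laplacian of $SO(N)$ commutes with right translations, so its eigenprojections preserve dependence on $Sv_z$ alone. By orthogonality we may assume that all $f_z$ lie in one eigenspace, with eigenvalue $\Lambda>0$.

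Identify gradients with skew-symmetric matrices by left translation. The gradient $a_z$ of $f_z$ is orthogonal to $\{B:Bv_z=0\}$. The projection of a skew-symmetric $B$ onto the complement of that space has norm $\sqrt2\,|Bv_z|$. Hence
$$
\Big\langle\int a_z\,d\nu,B\Big\rangle\le\sqrt2\int\|a_z\|\,|Bv_z|\,d\nu\le\Big(2\lambda\int\|a_z\|^2d\nu\Big)^{1/2}\|B\|,
$$
in Hilbert–Schmidt norms. So $\|\int a_z\,d\nu\|^2\le2\lambda\int\|a_z\|^2d\nu$. Integrate over $S$ and divide by $\Lambda$. ∎

**Lemma 5.** Under the hypotheses of Theorem 3, let $v$ be the normalized projection of $\Delta\odot z$ onto $\{\Delta,e_i\}^\perp$, with $v=0$ if the projection vanishes. Then $\mathbb E_i\,vv^{\mathsf T}\preceq(CK^2/n)I$.

*Proof.* By anonymity, $(z_j)_{j\ne i}$ is exchangeable under $\mu_i$. Take a unit vector $w\perp\Delta,e_i$ and put $a=w\odot\Delta$. Then $\sum_ja_j=0$ and $\langle w,v\rangle=\langle a,z\rangle/\sigma$, where $\sigma^2=\min_c\sum_{j\ne i}p_j(z_j-c)^2$.

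Suppose $i\notin B$, that $p_j\ge p_*$ on $B$, and that $a'$ is supported on $B$ with zero sum. Let $\Sigma_B$ be the sum of squared deviations of $(z_j)_{j\in B}$ from their mean. Then $\sigma^2\ge p_*\Sigma_B$, and the average of $\langle a',z\rangle^2$ over permutations of $B$ is $|a'|^2\Sigma_B/(|B|-1)$. Thus
$$
\mathbb E_i\frac{\langle a',z\rangle^2}{\sigma^2}\le\frac{|a'|^2}{p_*(|B|-1)}.\tag{8}
$$

Let $J_0=\{j\ne i:p_j\ge1/(2n)\}$. Its $p$-mass is at least $1/4$, so $|J_0|\ge n/(4K)$. For $l\ge1$ let $J_l=\{j\ne i:2^{-l-1}\le np_j<2^{-l}\}$. At most $2K$ of these sets are nonempty. Write $a=\sum_{l\ge0}a^l$, where
$$
a^l=a\odot\mathbf 1_{J_l}-\Big(\sum_{j\in J_l}a_j\Big)\frac{\mathbf 1_{J_0}}{|J_0|}.
$$
Apply (8) to $a^l$ with $B=J_0\cup J_l$ and $p_*=2^{-l-1}/n$.

For $l=0$ we have $|a^0|^2\le K/n$, so the right side is at most $4K/|J_0|$. For $l\ge1$ we have $|a^l|^2\le2p_*|w_{J_l}|^2|B|/|J_0|$, so it is at most $4|w_{J_l}|^2/|J_0|$. Minkowski's inequality and Cauchy–Schwarz give $\mathbb E_i\langle w,v\rangle^2\le CK/|J_0|\le CK^2/n$. ∎

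**Lemma 6.** Let $d\ge10$, let $e,u\in\mathbb R^d$ be unit vectors, and let $R$ be uniform in $SO(d)$. Put $\alpha=\langle e,u\rangle$ and $\omega^2=\alpha^2+1/d$. On the unit sphere, let $h\in L^2$ have mean zero, and let $\phi\in C^1$ be orthogonal to the affine functions. Then
$$
\big\|\mathbb E[h(Ru)\mid Re]\big\|_2\le C\omega\|h\|_2,\qquad
\big\|\mathbb E[\langle Re,\nabla_S\phi(Ru)\rangle\mid Re]\big\|_2\le\frac{C\omega}{\sqrt d}\|\nabla_S\phi\|_2,
$$
where $\nabla_S$ is the spherical gradient.

*Proof.* We use three standard facts (Atkinson and Han, 2012). Let $P_{\ell,d}$ be the Legendre polynomials of $S^{d-1}$, with $P_{\ell,d}(1)=1$, and let $\Lambda_\ell=\ell(\ell+d-2)$ be the Laplace eigenvalues.

- The mean of a degree-$\ell$ harmonic $\phi_\ell$ over $\{\theta:\langle\theta,q\rangle=\alpha\}$ is $P_{\ell,d}(\alpha)\phi_\ell(q)$.
- $P_{\ell,d}'=\frac{\Lambda_\ell}{d-1}P_{\ell-1,d+2}$.
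- $P_{\ell,d}(\alpha)=\mathbb E\big(\alpha+\tau\sqrt{\alpha^2-1}\big)^\ell$, where $\tau$ is one coordinate of a uniform point of $S^{d-2}$.

With $N=\alpha^2+(1-\alpha^2)\tau^2\le1$, the third fact gives $|P_{\ell,d}(\alpha)|\le\mathbb EN^{\ell/2}\le C\omega$ for $\ell\ge1$. This proves the first bound.

The second is trivial if $|\alpha|=1$. Otherwise, given $Re=q$, write $Ru=\theta=\alpha q+\sqrt{1-\alpha^2}\,q'$ with $q'$ a uniform unit vector orthogonal to $q$. Then $(1-\alpha^2)\,d\theta/d\alpha=q-\alpha\theta$. So the second conditional expectation equals
$$
\sum_{\ell\ge2}(1-\alpha^2)P_{\ell,d}'(\alpha)\,\phi_\ell(q).
$$
Use the third fact in dimension $d+2$. We have $1-N=(1-\alpha^2)(1-\tau^2)$, and $\ell(1-N)N^{(\ell-2)/2}\le C$ for $\ell\ge2$. By Cauchy–Schwarz,
$$
\ell(1-\alpha^2)|P_{\ell-1,d+2}(\alpha)|\le C\,\mathbb E\frac{\sqrt N}{1-\tau^2}\le C\omega .
$$
Thus $(1-\alpha^2)|P'_{\ell,d}(\alpha)|\le C\omega\sqrt{\Lambda_\ell/d}$. Since $\sum_\ell\Lambda_\ell\|\phi_\ell\|_2^2=\|\nabla_S\phi\|_2^2$, the second bound follows. ∎

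We now prove the theorem. Take $L=1$, $d=n-1$ and $\kappa=K/n$. Write $Y=\Delta\odot z=t\Delta+ru$, with $u\perp\Delta$ a unit vector and $t,r$ as in (3). Let $\theta$ be uniform on the unit sphere of $\Delta^\perp$. The divergence theorem gives
$$
r\,b(t,r)=d\;\mathbb E_\theta[F(t\Delta+r\theta)\,\theta].\tag{9}
$$
Since $(z_i-t)^2/r^2\le1/p_i\le e^K$, integrating the tail bound of Lemma 3 with $c=t$ gives
$$
\sum_ip_i\,\mathbb E_i\frac{(z_i-t)^2}{r^2}\le1+2K.\tag{10}
$$

**Step 1: higher harmonics average out.** Fix $i$ and define
$$
X_z(R)=\partial_iF_R(Y)-\partial_i\bar F(Y)-\langle Re_i,b(t,r)\rangle.
$$
If $r=0$ then $X_z=0$. Suppose $r>0$. Let $e$ be the normalization of $e_i-\Delta_i\Delta$, and put $\alpha=\langle e,u\rangle$. Then $u_i^2\le\alpha^2\le2p_i(z_i-t)^2/r^2$.

By (9), the degree-one part of $\theta\mapsto F(t\Delta+r\theta)/r$ is $\langle b,\theta\rangle$. Let $\phi$ be its part of degree at least two, so that $\|\nabla_S\phi\|_2\le1$. Let $F_t(\theta)$ and $F_r(\theta)$ be the components of $\nabla F(t\Delta+r\theta)$ along $\Delta$ and $\theta$. Then
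$$
\nabla F(t\Delta+r\theta)=F_t\Delta+(F_r-\langle b,\theta\rangle)\theta+b+\nabla_S\phi.
$$
Put $\theta=Ru$ and take the inner product with $Re_i$. The last two terms then have mean zero over $R$, so
$$
X_z=h(Ru)+\sqrt{1-p_i}\,\langle Re,\nabla_S\phi(Ru)\rangle,
$$
where $h$ is $\Delta_iF_t+u_i(F_r-\langle b,\theta\rangle)$ minus its mean.

Set $\varepsilon_i^2=p_i+\alpha^2+1/n$, with $\alpha=0$ when $r=0$. Then $|h|\le C\varepsilon_i$. Given $Ru$, the part of $Re$ orthogonal to $Ru$ has a uniform direction. Hence $\|X_z\|_2\le C\varepsilon_i$. Lemma 6 gives $\|\mathbb E[X_z\mid Re]\|_2\le C\varepsilon_i^2$.

Write $R=R_0S$, with $R_0$ uniform and $S$ an independent uniform rotation fixing $\Delta$ and $e$. Given $R_0$, the variable $X_z$ depends on $S$ only through $Sv$, with $v$ as in Lemma 5. Its mean over $S$ is $\mathbb E[X_z\mid Re]$. Lemmas 4 and 5 therefore yield
$$
\|\mathbb E_iX_z\|_{L^2(R)}\le CKn^{-1/2}(\mathbb E_i\varepsilon_i^2)^{1/2}+C\,\mathbb E_i\varepsilon_i^2.
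$$
By (10), $\sum_i\mathbb E_i\varepsilon_i^2\le CK$. Using Cauchy–Schwarz and $|\Delta_i|\le\sqrt\kappa$, we obtain
$$
\sum_i|\Delta_i|\,\mathbb E_R|\mathbb E_iX_z|\le CK^{3/2}n^{-1/2}.\tag{11}
$$

**Step 2: all features see the same average.** For scalar $f$ we have $|\mathbb E[f(\theta)\theta]|\le d^{-1/2}\|f\|_2$. Together with (9) and $|b|\le1$, this gives
$$
\max(r,r')\,|b(t,r)-b(t',r')|\le2\sqrt n\,\big(|t-t'|+|r-r'|\big).\tag{12}
$$
Draw $z\sim\mu_i$ and swap coordinates $i,j$ to obtain $z'$, with statistics $t',r'$. By anonymity, $z'\sim\mu_j$. If $r=0$, nothing changes. Otherwise put
$$
r_*=\max(r,r'),\qquad Z=\frac{|z_j'-t'|}{r'}+\frac{|z_j-t|}{r}.
$$
Direct calculation gives
$$
t-t'=(p_i-p_j)(z_i-z_j),
$$
$$
r^2-r'^2=(p_i-p_j)\big((z_i-t)^2-(z_j-t)^2\big)+(t-t')^2.
$$
Since $z_i=z_j'$, we have $|z_i-z_j|\le r_*Z+|t-t'|$. The first identity then gives $|t-t'|\le2\kappa r_*Z$, and the second gives $|r-r'|\le C\kappa r_*Z^2$. By (12), $b$ changes by at most $C\sqrt n\,\kappa(1+Z^2)$.

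Average over $j$ with weights $p_j$. By (10) and the definition of $r$, the mean of $Z^2$ is at most $CK$. So $|\mathbb E_ib-b_A|\le CK^2n^{-1/2}$ for every $i$. These vectors are orthogonal to $\Delta$, and hence
$$
\sum_i|\Delta_i|\,\mathbb E_R|\langle Re_i,\mathbb E_ib-b_A\rangle|\le\sqrt{n/d}\,\max_i|\mathbb E_ib-b_A|\le CK^2n^{-1/2}.
$$
Together with (1) and (11), this proves the theorem for $C^1$ models.

**Piecewise linear models.** The non-differentiability set lies in finitely many hyperplanes. We check that $RY$ avoids this set for almost every $(R,z)$.

By (2), $t$ is uniform under $\sum_ip_i\mu_i$, so it has a density under each $\mu_i$. This handles hyperplanes orthogonal to $\Delta$. With the hypothesis on the segment, it also handles points with $r=0$. Every other hyperplane meets each sphere with $r>0$ in a null set.

Now apply the $C^1$ case to mollifications of $F$, and pass to the limit using (9) and dominated convergence. ∎

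## H Proof of Corollary 2

Take $L=1$. A uniform unit vector satisfies the hypothesis of Theorem 3 with $K=C\log n$, with probability tending to one. By the conditioning in Appendix E(a) and Markov's inequality, it suffices to prove
$$
\mathbb E_R\|\mathrm{Sh}(F_R)-\Delta\odot R^{\mathsf T}g\|_1=o(1),
$$
uniformly over such $\Delta$ and over $F$. The Shapley value uses finitely many values of $F$, and $g$ converges under mollification by (9). So we may assume $F\in C^1$.

Under the Shapley measure $\mu_i$, we have $r^2=t(1-t)-p_iz_i(1-z_i)$. By (12) and the uniformity of $t$,
$$
\Big|b_{\mathrm{Sh}}-\int_0^1b\big(t,\sqrt{t(1-t)}\big)\,dt\Big|\le\int_0^1\min\Big(2,\frac{2\sqrt n\,\kappa}{t(1-t)}\Big)dt\le\frac{CK\log n}{\sqrt n}.
$$
By Theorem 3, it remains to show that $\mathrm{Sh}(\bar F)$ is within $o(1)$ of $(F(x)-F(x'))\,p$ in $\ell_1$ norm.

At the vertices of the box, $r^2=t(1-t)$. So there $\bar F=\varphi(t)$, where $\varphi$ is absolutely continuous and $|\varphi'(t)|\le1/(2\sqrt{t(1-t)})$. Add the weights $p_j$ in a uniformly random order, and let $\pi_i(t)$ be the probability that $i$ is the first index at which the sum exceeds $t$. Then
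$$
\mathrm{Sh}_i(\bar F)=\int_0^1\varphi'(t)\,\pi_i(t)\,dt .
$$
The renewal theorem of Neyman (1982) states that for each $\epsilon>0$ there are $\kappa_0,M>0$ such that $\sum_i|\pi_i(t)-p_i|<\epsilon$ whenever $\max p_i<\kappa_0$ and $M\max p_i<t<1-M\max p_i$. The sum is at most $2$ for every $t$. So for large $n$,
$$
\big\|\mathrm{Sh}(\bar F)-(F(x)-F(x'))\,p\big\|_1\le C\epsilon+C\sqrt{M\kappa}.
$$
Let $n\to\infty$ and then $\epsilon\to0$. ∎
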